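# A Short Proof That Fat-Shattering Characterizes Transductive Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raman, Xie, and Zhou showed that the fat-shattering dimension governs the minimax regret of transductive online regression. Their upper bound combines repeated minimax exchanges, symmetrization, a covering-number theorem, and Dudley's entropy integral. We prove their theorem, with smaller constants, without any of these tools. The characterization of learnability follows from counting sign patterns around a uniformly random witness. The full integral bound follows from splitting the class into $T+1$ pieces and repeatedly keeping the heaviest one. Both upper bounds are proved from first principles.

## 1 Introduction

Online regression is a game of $T$ rounds. In round $t$, a learner sees an example $x_t$, predicts $\hat y_t$, and is charged $\ell(\hat y_t,y_t)$ once the label $y_t$ is disclosed. Its regret is its total loss minus that of the best function in a class $\mathcal F\subseteq[0,1]^{\mathcal X}$. Against arbitrary examples, sublinear regret under the $\ell_1$-loss requires finite *sequential* fat-shattering dimension [RST15], which excludes many natural classes.

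In the *transductive* game [BKM97], the learner receives $x_1,\dots,x_T$ in advance. Raman, Xie, and Zhou [RXZ25] proved that the ordinary fat-shattering dimension then decides learnability, and they bounded the regret by an integral of this dimension over all scales. The integral is needed to obtain good rates.

**Example 1.1.** A laboratory plans to test doses $x_1,\dots,x_T\in[0,1]$ and wants to predict the responses as well as the best monotone curve. Monotone curves have fat-shattering dimension of order $1/\beta$ at scale $\beta$. A one-scale bound gives regret $\tilde O(T^{2/3})$, while the integral gives $\tilde O(\sqrt T)$.

The known proofs of the integral bound construct covers of the class and then chain them together. This leads to the question we address:

> *Can the regret be bounded directly from the definition of shattering?*

### 1.1 Our Results

We give a self-contained proof of the following theorem. Here $R^{\mathrm{tr}}$ is the minimax expected regret and $\mathcal R$ is the Rademacher complexity; both are defined in Section 2.

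**Theorem 1.2** (Theorems 1.2, 3.3, and 3.11 of [RXZ25]). *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$.*

*(i) There is a universal constant $c$ such that, for every convex $L$-Lipschitz loss,*
$$
R^{\mathrm{tr}}(T,\mathcal F)\le 2LT\,\mathcal R(T,\mathcal F)\le 2LT\inf_{0\le\alpha\le1}\left(4\alpha+\frac{12}{\sqrt T}\int_\alpha^1\sqrt{\mathrm{fat}_{\beta/4}(\mathcal F)\cdot c\log^2\frac T\beta}\;d\beta\right).
$$

*(ii) For the $\ell_1$-loss,*
$$R^{\mathrm{tr}}(T,\mathcal F)\ge\sup_{\alpha>0}\frac\alpha4\sqrt{T\min\{\mathrm{fat}_\alpha(\mathcal F),T\}}.$$

*(iii) For the $\ell_1$-loss, $\mathcal F$ is transductive online learnable if and only if $\mathrm{fat}_\alpha(\mathcal F)<\infty$ for every $\alpha>0$.*

Our proof gives (i) with $L$ in place of $2L$ and with $c=1$. It starts from two classical facts, each proved below in a few lines: a convexity inequality that defines the learner (Lemma 3.1), and an inequality for the number of shattered sets (Lemma 3.3). We add two arguments, neither of which uses the other.

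- **A random witness** (Theorem 3.4) gives the upper bound needed for (iii). Around any fixed witness, the class realizes few sign patterns. Around a random witness, the probability that a given function realizes a given pattern is a product over the rounds. The logarithm of that product contains the Rademacher sum.
- **The heaviest piece** (Lemma 3.5) gives all of (i). A class inside a cube is a union of $T+1$ pieces. One piece fits in a smaller cube, and each of the others shatters at most half as many sets. Following the heaviest piece therefore reaches a smaller cube quickly and loses little Rademacher complexity. These losses add up to the integral.

The table compares our proof of (i) with the original and with the shortest proof we can assemble from the literature.

| Step | [RXZ25] | [RSS12], [AHHM21], [AMMSW26], and chaining | This paper |
|---|---|---|---|
| Regret to Rademacher complexity | $T$ minimax exchanges, symmetrization | Relaxation-based learner | The same kind of learner, one convexity inequality |
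| Use of the dimension | Discretization and the packing theorem of [ABCH97] | Count shattered sets, run a disambiguation algorithm, count its outputs, iterate to build covers | Count shattered sets |
| Passage to the integral | Finite-class maximal inequality, chaining | Finite-class maximal inequality, chaining | Keep the heaviest piece, reusing the learner's inequality |

### 1.2 Related Work

**Static experts.** The learner in Section 3.1 is not new. For binary labels it goes back to Cover [Cov65] and Cesa-Bianchi et al. [CFH+97], where the minimax regret is identified with a Rademacher average. Cesa-Bianchi and Shamir [CS11] treated convex Lipschitz losses by randomized rounding. Rakhlin, Shamir, and Sridharan [RSS12, Section 8] treated them by linearizing the loss and using a conditional Rademacher average as the potential. We follow the latter approach. The lower bound in Section 3.3 is the standard block construction, also used in [RXZ25].

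**Covering numbers and chaining.** The usual route from shattering to Rademacher complexity inserts a covering bound [ABCH97, MV03] into Dudley's integral [Dud67]. With considerably more work, the logarithms in our bounds can be removed. Rudelson and Vershynin [RV06] did this for the integral, and Alon, Hanneke, Moran, and Waknine [AHMW26] did it for one scale. Our contribution is the proof and not the rate.

The closest work to Lemma 3.5 is that of Aiyer, Mansour, Moran, Shao, and Waknine [AMMSW26]. They threshold a class around the center of a cube and cover it by smaller cubes. For this they invoke the disambiguation theorem of Alon, Hanneke, Holzman, and Moran [AHHM21], whose proof repeatedly halves Pajor's count of shattered sets [Paj85]. We use the same thresholding and the same count, and our split into $T+1$ pieces resembles Yannakakis's protocol for clique versus independent set [Yan91]. The difference is that we run the halving on an exponential moment of the Rademacher supremum. One nested sequence of subclasses then replaces the disambiguation, the covers, and the chains.

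**Volume arguments.** The closest work to Theorem 3.4 is that of Ben Yaacov [BY09]. He proves a Sauer-type lemma for the volume of a thickened class and then bounds Gaussian width by that volume, obtaining a leading term of order $\sqrt\alpha\,T$. Our argument needs only the ordinary Sauer–Shelah bound, and it gives the sharp leading term $\alpha T/2$, which is known through the covers of [AMMSW26]. Random thresholds are a standard device for the pseudo-dimension [Hau92], but we do not know of an earlier use of them in the manner of Theorem 3.4.

## 2 Preliminaries

Throughout, $\mathcal F\subseteq[0,1]^{\mathcal X}$ is nonempty and logarithms are natural. We write $[T]=\{1,\dots,T\}$ and $z_{i:j}=(z_i,\dots,z_j)$. Under an expectation, $\sigma$ is uniform on $\{-1,1\}^T$.

**Transductive online learning.** A learner $\mathcal B$ chooses $\hat y_t\in[0,1]$ from $x_{1:T}$ and $y_{1:t-1}$, possibly at random. The minimax expected regret is
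$$
R^{\mathrm{tr}}(T,\mathcal F)=\inf_{\mathcal B}\ \sup_{x\in\mathcal X^T,\ y\in[0,1]^T}\left(\mathbb E\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f(x_t),y_t)\right).
$$
The class is *transductive online learnable* if this quantity is $o(T)$. We assume that each $\ell(\cdot,y)$ is convex and $L$-Lipschitz on $[0,1]$, with $L>0$. It then has a subgradient in $[-L,L]$ at every point, namely a one-sided derivative. The $\ell_1$-loss is $|\hat y-y|$.

Once $x=x_{1:T}$ is fixed, the class matters only through the set
$$V_x=\{(f(x_1),\dots,f(x_T)):f\in\mathcal F\}\subseteq[0,1]^T.$$

**Fat-shattering dimension.** Let $\alpha>0$. A set $A\subseteq\mathbb R^T$ *$\alpha$-shatters $S\subseteq[T]$ around the witness $s\in\mathbb R^T$* if, for every $\sigma\in\{-1,1\}^S$, some $v\in A$ satisfies
$$\sigma_t(v_t-s_t)\ge\alpha/2\quad\text{for all }t\in S.$$
In particular, $A$ shatters the empty set exactly when $A\neq\emptyset$. The dimension $\mathrm{fat}_\alpha(\mathcal F)$ is the supremum of $|S|$ over all sets $\alpha$-shattered by $V_x$, for any finite sequence $x$ and any witness. It is nonincreasing in $\alpha$.

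**Rademacher complexity.** For nonempty bounded $A\subseteq\mathbb R^T$, define
$$
\Phi_A(z)=\sup_{v\in A}\langle z,v\rangle,\qquad r(A)=\mathbb E\,\Phi_A(\sigma),\qquad \mathcal R(T,\mathcal F)=\frac1T\sup_{x\in\mathcal X^T}r(V_x).
$$
Translating $A$ does not change $r(A)$. It does not change the shattered sets either, if the witness is translated too. We say that $A$ has *radius at most $\beta$* if it lies in a translate of $[-\beta,\beta]^T$. In that case $r(A)\le\beta T$. The set $V_x$ has radius at most $1/2$.

## 3 Minimax Regret of Transductive Online Regression

We first give a learner with regret at most $L\,r(V_x)$. We then bound $r(V_x)$ from above and from below.

### 3.1 Transductive Online Learner

**Lemma 3.1.** *Let $A\subseteq[a,b]^T$ be nonempty and let $z\in[-1,1]^T$. Define*
$$
p_t=\tfrac12\,\mathbb E\big[\Phi_A(z_{1:t-1},1,\sigma_{t+1:T})-\Phi_A(z_{1:t-1},-1,\sigma_{t+1:T})\big],
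$$
*which depends only on $z_{1:t-1}$. Then $p_t\in[a,b]$ and*
$$
\Phi_A(z)\le r(A)+\sum_{t=1}^Tz_tp_t.\tag{1}
$$

*Proof.* Changing the $t$-th argument from $-1$ to $1$ adds $2v_t\in[2a,2b]$ to the inner product with each $v\in A$. Hence $p_t\in[a,b]$.

Let $G_t=\mathbb E\,\Phi_A(z_{1:t},\sigma_{t+1:T})$, so that $G_0=r(A)$ and $G_T=\Phi_A(z)$. The function $h(u)=\mathbb E\,\Phi_A(z_{1:t-1},u,\sigma_{t+1:T})$ is convex, so
$$
G_t=h(z_t)\le\frac{1+z_t}2h(1)+\frac{1-z_t}2h(-1)=G_{t-1}+z_tp_t.
$$
Summing over $t$ gives (1). ∎

> **Algorithm 1.** Set $A=V_x$. In round $t$, predict $\hat y_t=p_t$. After seeing $y_t$, take a subgradient $g_t\in[-L,L]$ of $\ell(\cdot,y_t)$ at $p_t$, and set $z_t=-g_t/L$.

**Theorem 3.2.** *Algorithm 1 has regret at most $L\,r(V_x)$ on every label sequence. Hence $R^{\mathrm{tr}}(T,\mathcal F)\le LT\,\mathcal R(T,\mathcal F)$.*

*Proof.* For every $v\in V_x$, the subgradient inequality and (1) give
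$$
\sum_t\big(\ell(p_t,y_t)-\ell(v_t,y_t)\big)\le\sum_tg_t(p_t-v_t)=L\Big(\langle z,v\rangle-\sum_tz_tp_t\Big)\le L\,r(V_x).\qquad∎
$$

Inequality (1) also supplies the only concentration bound we need. For nonempty $A\subseteq[-\beta,\beta]^T$ and $\lambda>0$,
$$
\mathbb E\,e^{\lambda\Phi_A(\sigma)}\le e^{\lambda r(A)+\lambda^2\beta^2T/2}.\tag{2}
$$
To see this, apply (1) with $z=\sigma$ and average over $\sigma_T,\dots,\sigma_1$ in that order. Each sign contributes a factor $\cosh(\lambda p_t)\le e^{\lambda^2\beta^2/2}$.

### 3.2 Upper Bounds on the Minimax Expected Regret

Fix $x$ and write $V=V_x$. Given a scale $\alpha$ and a witness $s$, let $N(A)$ be the number of subsets of $[T]$ that $A$ $\alpha$-shatters around $s$, and let
$$A_t^\pm=\{v\in A:\pm(v_t-s_t)\ge\alpha/2\}.$$
The following inequality of Pajor is our only combinatorial input.

**Lemma 3.3.** *If $A\subseteq V$, $t\in[T]$, and $d=\mathrm{fat}_\alpha(\mathcal F)<\infty$, then*
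$$N(A_t^+)+N(A_t^-)\le N(A)\le(T+1)^d.$$

*Proof.* Neither $A_t^+$ nor $A_t^-$ shatters a set containing $t$. If one of them shatters $S$, so does $A$. If both do, then $A$ also shatters $S\cup\{t\}$. This proves the first inequality. The second holds because $[T]$ has at most $(T+1)^d$ subsets of size at most $d$. ∎

**One scale: a random witness.** The next bound suffices for the characterization of learnability. It is not used in the proof of the integral bound.

**Theorem 3.4** (Upper bound, one scale). *For every $\alpha>0$,*
$$r(V)\le\frac{\alpha T}2+2\sqrt{T\,\mathrm{fat}_\alpha(\mathcal F)\log(T+1)}.$$

*Proof.* Let $D=\mathrm{fat}_\alpha(\mathcal F)\log(T+1)$. Since $r(V)\le T/2$, we may assume $\alpha\le1$ and $D\le T/4$. Translate $V$ into $[-\frac12,\frac12]^T$, and choose any $v^\sigma\in V$ for each $\sigma\in\{-1,1\}^T$. Call $\sigma$ *realized around $s$* if $\sigma_t(v^\sigma_t-s_t)\ge\alpha/2$ for all $t$.

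For each $s$, at most $e^D$ patterns are realized. Indeed, splitting $V$ along every coordinate in turn by Lemma 3.3 gives $2^T$ parts whose counts sum to at most $e^D$, and each realized pattern has a nonempty part. This is the Sauer–Shelah bound.

Now let $0<\lambda\le\frac12$ and draw $s$ uniformly from $[-1/\lambda,1/\lambda]^T$. Put $u_t^\sigma=\sigma_tv_t^\sigma-\alpha/2\in[-1,1]$. The pattern $\sigma$ is realized exactly when $\sigma_ts_t\le u^\sigma_t$ for all $t$, which has probability $\prod_t\frac12(1+\lambda u^\sigma_t)$. Summing over $\sigma$ gives
$$
e^D\ \ge\ \mathbb E\prod_{t=1}^T(1+\lambda u_t^\sigma)\ \ge\ \exp\Big(\lambda\,\mathbb E\langle\sigma,v^\sigma\rangle-\frac{\lambda\alpha T}2-\lambda^2T\Big).
$$
The second step uses $1+w\ge e^{w-w^2}$ for $|w|\le\frac12$, followed by Jensen's inequality. Taking the supremum over the choices of $v^\sigma$ yields
$$r(V)\le\frac{\alpha T}2+\lambda T+\frac D\lambda.$$
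Set $\lambda=\sqrt{D/T}$, or let $\lambda\to0$ if $D=0$. ∎

**All scales: the heaviest piece.** We next show that the radius of a class can be cut by a quarter at a small cost in Rademacher complexity.

**Lemma 3.5.** *Let $A\subseteq V$ be nonempty with radius at most $\beta$, where $\beta>0$, and let $d=\mathrm{fat}_\beta(\mathcal F)<\infty$. Then some nonempty $B\subseteq A$ of radius at most $3\beta/4$ satisfies*
$$r(A)\le r(B)+2\beta\sqrt{Td}\,\log(T+1).$$

*Proof.* Translate so that $A\subseteq[-\beta,\beta]^T$, and count shattered sets at scale $\beta$ around the witness $0$. Call a set *thin* if it has radius at most $3\beta/4$.

For $B\subseteq A$ and $t\in[T]$, let $B_t$ be whichever of $B_t^+$ and $B_t^-$ has the smaller count, breaking ties arbitrarily. Let $B_0=B\setminus(B_1\cup\dots\cup B_T)$. These pieces have two properties:

- $N(B_t)\le N(B)/2$ for every $t\in[T]$, by Lemma 3.3.
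- $B_0$ is thin, because each of its coordinates is confined to $[-\beta,\beta/2]$ or to $[-\beta/2,\beta]$.

If $N(B)=1$, then $B_1,\dots,B_T$ are empty, so $B$ itself is thin. For $d=0$ we may therefore take $B=A$.

Suppose $d\ge1$. Put $\Lambda=\log(T+1)$ and $\lambda=(2\Lambda/\beta)\sqrt{d/T}$, and define the *weight*
$$Z(B)=\mathbb E\sup_{v\in B}e^{\lambda\langle\sigma,v\rangle},\qquad Z(\emptyset)=0.$$
Since $B$ is the union of its pieces, $Z(B)\le\sum_{t=0}^TZ(B_t)$.

Start from $B=A$. While $B$ is not thin, replace it by the heaviest of $B_0,\dots,B_T$. Each step keeps at least a $1/(T+1)$ fraction of the weight, so $B$ stays nonempty. Each step begins with $N(B)\ge2$, and each step before the last at least halves $N(B)$. The number of steps is thus at most $\log_2N(A)\le2d\Lambda$.

For the final thin set $B$, Jensen's inequality and (2) give
$$
e^{\lambda r(A)}\le Z(A)\le e^{2d\Lambda^2}Z(B)\le\exp\Big(2d\Lambda^2+\lambda r(B)+\frac{\lambda^2\beta^2T}2\Big).
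$$
Hence $r(A)-r(B)\le 2d\Lambda^2/\lambda+\lambda\beta^2T/2=2\beta\Lambda\sqrt{Td}$. ∎

**Theorem 3.6** (Upper bound, all scales). *For every $0\le\alpha\le\frac12$,*
$$r(V)\le\frac43\alpha T+8\sqrt T\,\log(T+1)\int_\alpha^{1/2}\sqrt{\mathrm{fat}_\beta(\mathcal F)}\;d\beta.$$

*Proof.* We may assume that the integral is finite. We may also assume $\alpha>0$, since the case $\alpha=0$ follows by taking a limit. Let $\beta_j=\frac12(\frac34)^j$, and let $m$ be the last index with $\beta_m\ge\alpha$. Then $\beta_m<\frac43\alpha$. Since $2\beta_j=8(\beta_j-\beta_{j+1})$ and the dimension is nonincreasing, for $j<m$ we have
$$2\beta_j\sqrt{\mathrm{fat}_{\beta_j}(\mathcal F)}\le8\int_{\beta_{j+1}}^{\beta_j}\sqrt{\mathrm{fat}_\beta(\mathcal F)}\;d\beta<\infty.$$
Starting from $V$, apply Lemma 3.5 at the radii $\beta_0,\dots,\beta_{m-1}$ in turn. The losses sum to at most the integral term. The remaining set has radius at most $\beta_m$, so it contributes at most $\beta_mT\le\frac43\alpha T$. ∎

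*Proof of Theorem 1.2(i).* The first inequality follows from Theorem 3.2. For the second, observe that for $0<\beta\le\frac12$,
$$\log(T+1)\le\log(T/\beta)\qquad\text{and}\qquad\mathrm{fat}_\beta(\mathcal F)\le\mathrm{fat}_{\beta/4}(\mathcal F).$$
Theorem 3.6 therefore gives the claim with $c=1$ for every $\alpha\le\frac12$. For $\frac12<\alpha\le1$, the claim holds because $\mathcal R(T,\mathcal F)\le\frac12$. ∎

### 3.3 Lower Bounds on the Expected Regret

To match the constant in Theorem 1.2(ii), we use Khintchine's inequality with its sharp constant [Sza76]: independent uniform signs satisfy $\mathbb E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$. This is the only result we cite without proof, and parts (i) and (iii) do not depend on it.

**Theorem 3.7** (Lower bound). *For the $\ell_1$-loss and every $\alpha>0$,*
$$R^{\mathrm{tr}}(T,\mathcal F)=T\,\mathcal R(T,\mathcal F)\ge\frac\alpha4\sqrt{T\min\{\mathrm{fat}_\alpha(\mathcal F),T\}}.$$
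*If $\mathrm{fat}_\alpha(\mathcal F)\ge T$, then $R^{\mathrm{tr}}(T,\mathcal F)\ge\alpha T/2$.*

*Proof.* Fix $x$ and use the random labels $y_t=(1+\sigma_t)/2$. Then $|p-y_t|=y_t-\sigma_tp$ for all $p\in[0,1]$, so the regret of any learner equals $\Phi_{V_x}(\sigma)-\sum_t\sigma_t\hat y_t$. Its expectation is $r(V_x)$, because $\hat y_t$ is independent of $\sigma_t$. Together with Theorem 3.2, this proves the equality.

Let $d=\min\{\mathrm{fat}_\alpha(\mathcal F),T\}$, which we may assume is positive, and let $k=\lfloor T/d\rfloor\ge T/(2d)$. Take $\alpha$-shattered points $\xi_1,\dots,\xi_d$ with witness $s_{1:d}$. Form $x$ by listing each point $k$ times and filling any remaining rounds arbitrarily.

Let $W_i$ be the sum of the signs in the block of $\xi_i$. By shattering, we can choose $f\in\mathcal F$, depending only on $W_{1:d}$, such that $W_i(f(\xi_i)-s_i)\ge\frac\alpha2|W_i|$ for every $i$. The terms $W_is_i$ have mean zero. So do the terms $\sigma_tf(x_t)$ from the remaining rounds, since those signs are independent of $f$. Thus
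$$r(V_x)\ge\frac{\alpha d}2\,\mathbb E|W_1|\ge\frac{\alpha d}2\sqrt{\frac k2}\ge\frac\alpha4\sqrt{Td}.$$
If $d=T$, then $|W_1|=1$, and the first inequality already gives $\alpha T/2$. ∎

This proves Theorem 1.2(ii). Part (iii) follows from the next statement, since $\alpha^*=0$ exactly when the dimension is finite at every positive scale.

**Corollary 3.8.** *Let $\alpha^*=\inf\{\alpha>0:\mathrm{fat}_\alpha(\mathcal F)<\infty\}$. For the $\ell_1$-loss,*
$$\lim_{T\to\infty}\frac{R^{\mathrm{tr}}(T,\mathcal F)}T=\frac{\alpha^*}2.$$

*Proof.* For every $\alpha>\alpha^*$, Theorems 3.2 and 3.4 bound the limit superior by $\alpha/2$. By Theorem 3.7, the ratio is nonnegative, and it is at least $\alpha/2$ whenever $0<\alpha<\alpha^*$. ∎

## 4 Conclusions

The transductive upper bounds of Raman, Xie, and Zhou follow from one convexity inequality and one counting inequality. Averaging the count over a random witness gives learnability at the sharp scale, and halving the count along the heaviest piece gives the integral bound. Their learner for online regression with predictions [RXZ25, Theorem 4.1] is a separate reduction that calls a transductive learner as a black box, and Algorithm 1 can serve in that role.

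Theorem 3.6 keeps the logarithmic factor of the original statement. We leave open whether an argument of similar length can remove it and so recover the bound of [RV06].

## References

[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44(4), 1997.

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[AHMW26] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[AMMSW26] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[BKM97] S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning* 29, 1997.

[BY09] I. Ben Yaacov. Continuous and random Vapnik–Chervonenkis classes. *Israel J. Math.* 173, 2009. arXiv:0802.0068.

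[CFH+97] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *J. ACM* 44(3), 1997.

[Cov65] T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[CS11] N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

[Dud67] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 1967.

[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.* 100, 1992.

[MV03] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.* 152, 2003.

[Paj85] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[RSS12] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

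[RST15] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *J. Mach. Learn. Res.* 16, 2015.

[RV06] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164, 2006.

[RXZ25] V. Raman, S. Xie, and S. Zhou. Transductive and learning-augmented online regression. arXiv:2510.03917, 2025.

[Sza76] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
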